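# A Short Proof of Symmetry-Preserving Near-Gathering for Connected Synchronous Swarms with Viewing Range 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Gerlach, von der Gracht, Hahn, Harbig and Kling showed that oblivious, disoriented, fully synchronous robots with viewing range $2+\sqrt2$ can reach a near-gathering without changing their symmetry, provided the swarm has a convex boundary and no holes of diameter 1. We give a short, self-contained proof of this result using a different protocol. All robots evaluate a single formula, and the analysis consists of three elementary estimates. The proof needs neither convexity nor the absence of holes. It applies to every swarm with a connected unit disc graph, and viewing range 2 suffices.

Like the original proof, ours uses the fact that an invertible evolution function preserves symmetries. We also show by a discontinuous example that local invertibility, under which this fact was stated as well, is not sufficient.

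## 1 Introduction

Identical robots without memory or compass can easily create a symmetry, but in general they cannot remove one. This matters when a swarm contracts in preparation for a later task, because a symmetry acquired on the way may make that task unsolvable.

**Near-Gathering in the OBLOT Model.** We work in the version of the $\mathcal{OBLOT}$ model [7] used by Gerlach et al. [10]. There are $n$ anonymous point robots in the plane. They run the same deterministic protocol and remember nothing between rounds. A robot sees the others up to a constant *viewing range*, in a private coordinate system that is arbitrarily rotated and translated. The unit of length is common, and computations with real numbers are exact. In each round, all robots look, compute and move simultaneously ($\mathcal F$SYNC), and each reaches its target (*rigid* moves). The goal is a *near-gathering*, that is, a configuration of diameter at most 1.

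**Symmetries in Near-Gathering.** A swarm can form a pattern only if its *symmetricity*, a measure of rotational symmetry, divides that of the pattern [15, 8]. Hahn, Harbig and Kling [11] proved the converse under limited visibility for connected patterns and swarms that start in a near-gathering. They asked whether a near-gathering can be reached without raising the symmetricity.

Gerlach et al. observed that protocols with an invertible evolution function preserve symmetries [10, Theorem 1.1]. Their main algorithmic result [10, Theorem 5.21] solves symmetry-preserving near-gathering with viewing range $2+\sqrt2$ for a class of connected swarms: the outer boundary of the unit disc graph must be convex, and it must enclose no empty disc of diameter 1.

Their protocol distinguishes three kinds of robots. The boundary contracts, nearby robots are transported between quadrilateral "wave segments", and the others wait. The analysis takes eleven lemmas and corollaries, together with a convergence result from [6]. Most of this work shows that the boundary and the segments remain well formed and locally recognizable.

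**Our Contribution.** We replace this construction by one rule. Robot $i$ moves from $z_i$ to

$$
z_i^+=z_i+\frac15\operatorname*{avg}_{u}\Big[\min_j\Big(\langle u,z_j-z_i\rangle_+ +\big|1-|z_j-z_i|\big|\Big)\,u\Big].
$$

Here $a_+=\max\{a,0\}$, the average is over all unit vectors $u$, and the minimum is over all visible robots, including $i$ itself. This is Algorithm 1 in Section 4.

**Theorem 1.1.** *Consider $\mathcal{OBLOT}$ robots with viewing range 2 under $\mathcal F$SYNC with rigid moves. If the initial unit disc graph is connected, then under Algorithm 1*

1. *every configuration has exactly the symmetries of the initial one,*
2. *no edge of the unit disc graph is ever lost, and*
3. *the diameter of the swarm tends to 0.*

*In particular, robots that start at distinct positions never collide, keep their symmetricity, and form a near-gathering from some round on.*

Robots with viewing range $2+\sqrt2$ can ignore everything beyond distance 2. Theorem 1.1 therefore gives all guarantees of [10, Theorem 5.21] in the same model and under weaker assumptions. It does so with a new protocol, and we make no claim about the wave protocol itself.

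The proof shows that a round is injective, keeps every edge, and reduces the largest distance from the origin. The only geometric structure it has to maintain is connectivity, and it quotes no earlier result.

We reprove the invertible case of [10, Theorem 1.1] in one line (Lemma 3.1). That theorem is also stated for *locally* invertible evolution functions. In this generality it is false (Proposition A.1), so we work with global injectivity.

**Outline.** Section 2 names the sources of our ideas. Section 3 fixes notation and relates injectivity to symmetry. Section 4 presents the protocol and proves Theorem 1.1. Section 5 discusses variants and limitations, and Appendix A treats local invertibility.

## 2 Further Related Work

Collision-free near-gathering, without a guarantee on symmetry, was solved by Pagli, Prencipe and Viglietta [13] and by Castenow et al. [4]. As we do, they let the robots see somewhat farther than the distance at which the swarm is connected. The invertibility approach of [10] is taken up again in [9] and [12, Chapter 3].

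Closest to our rule is the first protocol of [10]. It takes a small step towards a smoothly weighted average of the visible robots, and its Jacobian is diagonally dominant. That protocol can disconnect the swarm. We keep the idea of a small perturbation of the identity, in the standard form that the identity plus a contraction is injective.

The other ingredients are also classical. Keeping two neighbors in the disc of diameter 1 around their midpoint is due to Ando, Oasa, Suzuki and Yamashita [1]. Moving only in directions that approach all neighbors is used in continuous time, for example in [3]. Our average over directions is modeled on the Steiner point, which depends on a convex body in a Lipschitz and motion-equivariant way [14]. The final compactness argument is of LaSalle type, as in the rendezvous analysis of [5]. What we add is a rule that is Lipschitz, keeps all edges, and always makes progress.

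## 3 Preliminaries & Notation

**Basic Notions & Notation.** A *configuration* is a tuple $\mathbf z=(z_1,\dots,z_n)\in(\mathbb R^2)^n$, written in a fixed coordinate system unknown to the robots. We use $|\cdot|$ for the Euclidean norm and put

$$
\|\mathbf z\|=\max_i|z_i|,\qquad \operatorname{diam}\mathbf z=\max_{i,j}|z_i-z_j|.
$$

The *unit disc graph* joins $i$ and $j$ if $|z_i-z_j|\le1$. We call $\mathbf z$ *connected* if this graph is connected. For a continuous function $g$ on the unit circle, we write

$$
\operatorname*{avg}_u g(u)=\frac1{2\pi}\int_0^{2\pi}g(\cos\theta,\sin\theta)\,d\theta .
$$

### 3.1 Evolution Functions and Symmetries

The *evolution function* $F$ of a protocol maps a configuration $\mathbf z$ to its successor $\mathbf z^+$. An execution is a sequence $\mathbf z^{t+1}=F(\mathbf z^t)$.

Let $G$ be the group of all maps $M$ of the form $(M\mathbf z)_i=\rho(z_{\kappa(i)})$, where $\rho$ is an orientation-preserving isometry of the plane and $\kappa$ is a permutation. The *symmetries* of $\mathbf z$ form the subgroup

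$$
G_{\mathbf z}=\{M\in G: M\mathbf z=\mathbf z\}.
$$

This includes the symmetries considered in [10], where $\rho$ fixes the origin. Since the robots are anonymous and disoriented, a protocol satisfies $F(M\mathbf z)=MF(\mathbf z)$ for all $M\in G$.

### 3.2 Preserving Symmetries via Injectivity

The following observation is due to [10].

**Lemma 3.1.** *If the evolution function $F$ is injective, then $G_{F(\mathbf z)}=G_{\mathbf z}$ for every $\mathbf z$.*

*Proof.* We have $M\mathbf z=\mathbf z\iff F(M\mathbf z)=F(\mathbf z)\iff MF(\mathbf z)=F(\mathbf z)$. ∎

**Remark 3.2.** The group $G_{\mathbf z}$ records collisions, since $z_i=z_j$ exactly if exchanging the labels $i$ and $j$ is a symmetry.

For distinct positions it also determines the *symmetricity*. This is the largest $m$ such that the positions split into regular $m$-gons around the center $c$ of their smallest enclosing circle, where $m=1$ is always allowed. For $m\ge2$, such a partition exists exactly if some symmetry consists of a rotation by $2\pi/m$ and a permutation without fixed points. Indeed, a rotation that permutes the positions must fix $c$, and its orbits other than $\{c\}$ are regular $m$-gons.

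## 4 The Protocol: Preserving Symmetries via Averaged Safe Steps

**Requirements of the Algorithm.** The robots have viewing range 2, and the initial configuration is connected. The robots need not know $n$.

**Overview.** A robot determines, for every direction, a step length that endangers none of its edges. A neighbor at distance exactly 1 forbids all directions pointing away from it. This restriction fades out linearly as the distance approaches 0 or 2. Picking a best direction would be discontinuous, so the robot takes the average of all these steps.

### 4.1 Definition of the Algorithm

For a unit vector $u$ and a relative position $x\in\mathbb R^2$, let

$$
\ell(u,x)=\langle u,x\rangle_+ +\big|1-|x|\big| .
$$

> **Algorithm 1 (Average-Safe-Step).** Robot $i$ computes
> $$s_i(u)=\min_{1\le j\le n}\ell(u,z_j-z_i)$$
> and moves to
> $$z_i^+=z_i+\tfrac15\operatorname*{avg}_u\big[s_i(u)\,u\big].$$

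**Remark 4.1.** The algorithm is executable in the model. The term $j=i$ equals $\ell(u,0)=1$, while $\ell(u,x)\ge1$ for $|x|\ge2$. So robots at distance 2 or more do not affect the minimum, and $0\le s_i\le1$.

The rule uses only the set of relative positions. Rotating $u$ and $x$ together leaves $\ell$ unchanged, so the target does not depend on the robot's coordinate system. Finally, the circle splits into finitely many arcs on which $s_i(u)$ has the form $a+\langle u,b\rangle$. The average is thus a finite sum of elementary integrals.

### 4.2 Analysis of the Algorithm

Let $F$ be the evolution function of Algorithm 1.

**Lemma 4.2.** *$F$ is **continuous and injective**.*

*Proof.* Let $\|\mathbf z-\mathbf w\|=\delta$. When we pass from $\mathbf z$ to $\mathbf w$, each relative position $z_j-z_i$ changes by at most $2\delta$. Both summands of $\ell$ are 1-Lipschitz in $x$. Hence each $\ell(u,z_j-z_i)$ changes by at most $4\delta$, and so does their minimum $s_i(u)$. Each step $z_i^+-z_i$ therefore changes by at most $\frac45\delta$. The triangle inequality gives

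$$
\tfrac15\delta\le\|F(\mathbf z)-F(\mathbf w)\|\le\tfrac95\delta. \qquad ∎
$$

**Lemma 4.3.** *$F$ **keeps every edge**: if $|z_i-z_j|\le1$, then $|z_i^+-z_j^+|\le1$.*

*Proof.* Let $x=z_j-z_i$, and let $D$ be the closed disc of radius $\frac12$ around $x/2$. It contains $0$.

Fix a unit vector $u$ and put $a=\langle u,x\rangle_+$. Since $a^2=a\langle u,x\rangle$, we have $|au-x/2|=|x|/2$. Hence $D$ contains the point $\big(a+\frac{1-|x|}2\big)u$. Moreover,

$$
0\le\frac{s_i(u)}5\le\frac{a+1-|x|}5\le a+\frac{1-|x|}2 .
$$

By convexity, $D$ contains $\frac15s_i(u)u$ for every $u$, and therefore also the average $z_i^+-z_i$ of these points. So $z_i^+$ is within distance $\frac12$ of $(z_i+z_j)/2$. Exchanging $i$ and $j$ shows the same for $z_j^+$. ∎

**Lemma 4.4.** *$F$ **makes progress**: if $\mathbf z$ is connected and $\operatorname{diam}\mathbf z>0$, then $\|F(\mathbf z)\|<\|\mathbf z\|$.*

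*Proof.* Let $R=\|\mathbf z\|$. It suffices to show $\langle z_i^+,v\rangle<R$ for every robot $i$ and every unit vector $v$. Put $d=R-\langle z_i,v\rangle\ge0$ and $x_j=z_j-z_i$. Then $\langle x_j,v\rangle\le d$ for all $j$.

Pair each direction $u$ with its mirror image $u'=u-2\langle u,v\rangle v$. The reflection preserves averages and reverses the sign of $\langle u,v\rangle$, so

$$
\langle z_i^+,v\rangle=R-d+\tfrac15\operatorname*{avg}_u h(u),\qquad\text{where } h(u)=\big(s_i(u)-s_i(u')\big)\langle u,v\rangle_+ . \tag{1}
$$

If $\langle u,v\rangle\ge0$, then for all $j$,

$$
\langle u,x_j\rangle-\langle u',x_j\rangle=2\langle u,v\rangle\langle v,x_j\rangle\le2d .
$$

This gives $\ell(u,x_j)\le\ell(u',x_j)+2d$, and thus $s_i(u)\le s_i(u')+2d$. Consequently $h\le2d$ on the whole circle. If $d>0$, then (1) is at most $R-\frac35d<R$.

Now let $d=0$. Then $h$ is continuous and nowhere positive, so it suffices to show that $h(v)=s_i(v)-s_i(-v)$ is negative. We check that $s_i(v)<\ell(-v,x_j)$ for every $j$.

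- Suppose $x_j\ne0$. The disc of radius $R$ around the origin has only one point whose inner product with $v$ is $R$, and this point is $z_i$. Hence $\langle x_j,v\rangle<0$, and $s_i(v)\le\ell(v,x_j)<\ell(-v,x_j)$.
- Suppose $x_j=0$. As $\mathbf z$ is connected and has positive diameter, some $k$ satisfies $0<|x_k|\le1$. We just saw that $\langle x_k,v\rangle<0$, so $s_i(v)\le1-|x_k|<1=\ell(-v,x_j)$. ∎

**Proof of Theorem 1.1.** Part 1 follows from Lemmas 4.2 and 3.1, and part 2 is Lemma 4.3.

For part 3, assume $\operatorname{diam}\mathbf z^0>0$, since otherwise nobody moves. By parts 1 and 2, every $\mathbf z^t$ has positive diameter and is connected. So $\|\mathbf z^t\|$ is decreasing by Lemma 4.4. Fix $\eta>0$ and consider

$$
K=\{\mathbf z:\ \mathbf z\text{ is connected},\ \|\mathbf z\|\le\|\mathbf z^0\|,\ \operatorname{diam}\mathbf z\ge\eta\}.
$$

The connected configurations form a finite union of closed sets, one for each spanning tree, so $K$ is compact. The function $\|\mathbf z\|-\|F(\mathbf z)\|$ is continuous and positive on $K$, and hence at least some $\gamma>0$ there. Thus at most $\|\mathbf z^0\|/\gamma$ of the configurations $\mathbf z^t$ lie in $K$. All others have diameter less than $\eta$.

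The last sentence of the theorem follows from Remark 3.2 and the choice $\eta=1$. ∎

**Remark 4.5.** The swarms in [10, Section 5] are introduced as a subclass of the connected ones. Our proof also covers them if one assumes only that they lie inside a convex boundary made of edges, with no empty disc of diameter 1 inside it.

To see this, walk from any robot towards a nearest boundary point, in steps of length at most $\frac12$. Stop as soon as the boundary is within distance $\frac12$. Every point visited has a robot within distance $\frac12$, and every boundary point has a boundary robot within distance $\frac12$. So the swarm is connected by hops of length at most $\frac32$. Theorem 1.1 scaled by $\frac32$ then applies, with viewing range $3<2+\sqrt2$.

## 5 Conclusion & Discussion

With viewing range 2, one Lipschitz rule brings every connected, fully synchronous swarm to a near-gathering without changing its symmetries. We close with three questions.

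**Can the viewing range be reduced?** Any range $1+\tau$ with $0<\tau\le1$ works. Replace $\big|1-|x|\big|$ by $\max\{1-|x|,(|x|-1)/\tau\}$, and replace the factor $\frac15$ by $\frac\tau5$. Robots at distance $1+\tau$ or more then have no influence. The function $\ell$ becomes $\frac2\tau$-Lipschitz in $x$, so the final estimate of Lemma 4.2 is unchanged. Lemmas 4.3 and 4.4 use only that the factor is less than $\frac12$ and that the second summand of $\ell$ is nonnegative, independent of $u$, and equal to $1-|x|$ for $|x|\le1$.

**Can the robots stop together?** With viewing range 2 they can. Let a robot stay put if the robots it sees, itself included, are pairwise within distance 1. In that case it also sees every neighbor of each of them, and so by connectivity it sees the whole swarm. The test therefore fails for all robots before the first near-gathering and succeeds for all of them from then on.

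**What is not settled here?** The question of [11] is posed for viewing range exactly 1. Our method does not reach that case: two robots must move at distance 1 but cannot react to each other at any larger distance, which rules out a continuous rule. Like [10, Theorem 5.21], our theorem gives no bound on the number of rounds. We also do not claim a combined protocol for pattern formation, in which oblivious robots would have to tell the contraction phase from the drawing phase of [11].

## A Local Invertibility

This appendix is not needed for Theorem 1.1. It explains the hypothesis of Lemma 3.1.

In [10], $F$ is *locally invertible* if every $\mathbf z$ has an open neighborhood $U$ that $F$ maps bijectively onto an open set. Continuity is explicitly not required. Symmetry preservation is asserted under this hypothesis in [10, Theorem 1.1] and again in [9, Proposition 12]. The proof in [10] applies the local inverse to $F(M\mathbf z)$ to recover $M\mathbf z$. This needs $M\mathbf z\in U$, which can fail.

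**Proposition A.1.** *There is a protocol for three robots with viewing range 1 whose (discontinuous) evolution function is locally invertible and maps a scalene triangle to an equilateral one.*

*Proof.* For an integer $k\ge1$, let $T_k\subset\mathbb R^6$ consist of all triangles in which two sides of lengths $1$ and $1/k$ enclose an angle of $60^\circ$. The third side has length $\sqrt{1-1/k+1/k^2}$. So the triangles in $T_1$ are equilateral, and all others are scalene with diameter 1. The sets $T_k$ are closed and pairwise disjoint.

In a configuration from $T_k$ with $k\ge2$, all robots see each other. The robot at distance $1/k$ from the $60^\circ$ corner moves straight away from that corner, to distance $1/(k-1)$. The protocol makes no other moves.

Then $F$ maps $T_k$ bijectively onto $T_{k-1}$ for $k\ge3$, and it fixes everything outside $\bigcup_{k\ge2}T_k$. Hence it maps the open set $W=\mathbb R^6\setminus T_2$ bijectively onto $\mathbb R^6$. This proves local invertibility at all points of $W$.

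For $\mathbf z\in T_2$, let $A\subset T_2$ and $B\subset T_1$ be the orbits of $\mathbf z$ and $F(\mathbf z)$ under orientation-preserving isometries, without relabeling. Such orbits are closed, and $T_2$ consists of finitely many of them. Therefore

$$
U=(W\setminus B)\cup A=\mathbb R^6\setminus\big(B\cup(T_2\setminus A)\big)
$$

is an open neighborhood of $\mathbf z$. Since $F$ fixes $B$ pointwise and maps $A$ bijectively onto $B$, it maps $U$ bijectively onto $\mathbb R^6$.

So $F$ is locally invertible everywhere, and it maps the scalene triangles in $T_2$ to equilateral ones. ∎

In this example the symmetricity rises from 1 to 3. Placing the origin at the center of the equilateral triangle gives $G_{F(\mathbf z)}\ne G_{\mathbf z}$ in the convention of [10] as well.

**Remark A.2.** Local invertibility does suffice if $F$ is continuous and the step lengths are bounded, as for the averaging protocol of [10]. Such an $F$ is a local homeomorphism by invariance of domain. It is also proper, meaning that preimages of compact sets are compact. A proper local homeomorphism of $\mathbb R^{2n}$ to itself is a homeomorphism [2], so Lemma 3.1 applies.
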